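\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\KL}{\operatorname{KL}}

\title{Gamma Processes, Interpolation, and the Recovery of Infinitely Many Topics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gamma process priors are used in factor models so that more data can reveal more topics. Existing guarantees for recovering a latent measure through a very smooth likelihood, however, either assume finitely many components or give only logarithmic rates. In this paper we determine the rate for the infinite Gamma-Poisson factor model when the latent measure is a draw from the gamma process, and so has infinitely many topics that are dense in the simplex. With $N$ documents, mass parameter $\theta$ and a fixed vocabulary of $V\ge3$ words, the posterior error in the bounded Lipschitz metric is $N^{-1/2}m^{(1+o(1))m}$, where $m=(\frac12V!\,\theta\log N)^{1/(V-1)}$. This rate is nearly parametric, and no estimator improves on it. Of the roughly $\theta\log N$ topics that occur in the corpus, asymptotically one half can be recovered. For $V=2$ no polynomial rate is possible. The main tool is a quantitative form of the Alexander--Hirschowitz interpolation theorem for random points. We also show that a mean-field posterior on the truncated stick-breaking variables recovers the same half of the topics, and we obtain the corresponding rate for Dirichlet process mixtures of Gaussians.
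\end{abstract}

\section{Introduction}

The gamma process supplies the latent weights in many Bayesian nonparametric models for counts, including the infinite Gamma-Poisson model \cite{titsias} and negative binomial topic models \cite{zhou}. Because it has infinitely many atoms, the number of topics need not be fixed in advance. Roychowdhury and Kulis \cite{rk} gave a stick-breaking construction of the process, bounded the error made by truncating it, and built on it a variational method for learning topics from a corpus.

This leaves open whether the topics of such a model can be learned, and how many of them. Truncation bounds compare two priors and do not address the question. The theory of latent measures gives polynomial rates when the truth has finitely many atoms, and logarithmic rates when it is arbitrary and the kernel is very smooth. A draw from the gamma process appears to belong to the second case. Its topics are dense in the simplex, they are linearly dependent, and none has an anchor word. A logarithmic rate would mean that an exponentially large corpus is needed to learn the objects for which the model was designed.

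In this paper we show that the truth is much more favorable. Let $G$ be a gamma process with mass parameter $\theta$ on the simplex over $V\ge3$ words, and let $G'$ be a posterior draw given $N$ documents generated from $G$. We prove that, in probability, their bounded Lipschitz distance is
\begin{equation}\label{eq:rate}
W(G,G')=N^{-1/2}\,m^{(1+o(1))m},\qquad m=\Big(\tfrac12V!\,\theta\log N\Big)^{1/(V-1)},
\end{equation}
and that no estimator does better (Theorem~\ref{thm:rate}). Thus the rate is $N^{-1/2+o(1)}$, and the logarithm of the correction is determined together with its constant. The condition $V\ge3$ is necessary (Theorem~\ref{thm:two}). The corpus uses about $\theta\log N$ topics. The heavier half are recovered one by one, while the data carry asymptotically no information on the locations of the lighter half (Theorem~\ref{thm:half}). We then prove a recovery guarantee for a variational posterior on the stick-breaking variables (Theorem~\ref{thm:vi}). Finally we treat Dirichlet process mixtures of Gaussians in dimension at least two, where the correction is the square root of the one in \eqref{eq:rate} (Theorem~\ref{thm:dp}).

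The form of \eqref{eq:rate} comes from a count of parameters. Stick-breaking weights decay geometrically, so only $K\approx\frac\theta2\log N$ atoms are heavier than $N^{-1/2}$. They have $VK$ parameters, and $m$ is the degree at which $G$ has that many moments. The documents determine moments of degree $m$ up to an error of about $m!\,N^{-1/2}$. The difficulty is to show that, with almost no moments to spare, the passage from moments to atoms loses much less than a factor $m!$. Theorem~\ref{thm:interp} provides this.

\medskip
\noindent\textbf{Related Work.} Truncations of completely random measures are studied in general in \cite{campbell}. Wasserstein contraction of latent measures was developed by Nguyen \cite{nguyen}, whose rates for infinite mixtures with supersmooth kernels are logarithmic. Such rates cannot be avoided in the worst case \cite{wuyang}. Polynomial rates are known when the truth is a finite mixture \cite{heinrich,wuyang,doss}, also when a Dirichlet process is fitted to it \cite{ascolani}. Guarantees for topic models likewise concern finitely many topics, under conditions such as anchor words \cite{arora}, linear independence \cite{podos} or separation \cite{nguyenho}. To our knowledge no polynomial rate was known, for this model or for Gaussian mixtures, when the truth is itself a draw from the gamma or Dirichlet process.

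Several of our tools have a history. Cumulants were used for finite gamma-Poisson models in \cite{podos}. Nonnegative polynomials vanishing on the support are standard in moment methods \cite{decastro,wuyang}, and losses defined on Voronoi cells appear in \cite{manole}. The Alexander--Hirschowitz theorem \cite{ah} and its relatives give generic identifiability of finite mixtures \cite{amendola}, but no error bounds. That higher dimension helps for random components is known from smoothed analysis \cite{bhaskara,anderson}, from which we take leave-one-out distances and anti-concentration of polynomials. There the degree is fixed and the dimension grows; here the dimension is fixed and the degree must be asymptotically minimal. Our pruning step is an elementary form of restricted invertibility \cite{bt}, and the passage from the evidence lower bound to contraction follows the pattern of \cite{zhanggao}.

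\section{Background}

Throughout, the dimension and all hyperparameters are fixed and known. The letter $C$ denotes constants that depend only on them and may change from line to line. We write w.h.p.\ for ``with probability tending to one''. In the statistical results, probabilities refer to the joint law of the latent measure, the data and any further randomization.

\subsection{The gamma process and stick-breaking}

Let $\Omega\subset\R^d$ be a convex body and $H$ a probability measure on it. We assume that for some $\tau>0$
\begin{equation}\label{eq:H}
H(A)\le C\vol(A)^\tau\qquad\text{for all measurable }A\subset\Omega .
\end{equation}
By H\"older's inequality this holds if $H$ has a density in $L^p$ for some $p>1$, which covers all Dirichlet distributions. The gamma process is $G=\sum_kg_k\delta_{\phi_k}$, where the pairs $(g_k,\phi_k)$ form a Poisson process with rate measure $\theta g^{-1}e^{-cg}\,dg\,H(d\phi)$. Its total mass $|G|$ is finite. We use three immediate consequences of the definition. Given the weights, the locations are i.i.d.\ from $H$. For $s\le1$, the number of weights above $s$ is Poisson with mean $\theta\log(1/s)+O(1)$. The sum of the weights below $s$ has mean at most $\theta s$.

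Theorem 1 of \cite{rk} states that, for $\theta=\alpha\gamma$, the process can be written as
\begin{equation}\label{eq:stick}
G=\sum_{i=1}^\infty\sum_{j=1}^{J_i}E_{ij}e^{-T_{ij}}\delta_{\phi_{ij}},
\end{equation}
with independent $J_i\sim\text{Poisson}(\gamma)$, $E_{ij}\sim\text{Exp}(c)$, $T_{ij}\sim\text{Gamma}(i,\alpha)$ and $\phi_{ij}\sim H$. The rounds $i>R$ have expected total weight $(\theta/c)(\alpha/(1+\alpha))^R$.

We compare finite measures on $\Omega$ in the bounded Lipschitz metric
\[
W(G,G')=\sup\Big\{\int f\,d(G-G'):\ \|f\|\le1,\ \operatorname{Lip}(f)\le1\Big\},
\]
where $\|\cdot\|$ is the supremum norm on $\Omega$. On probability measures $W$ is equivalent to the Wasserstein distance $W_1$.

\subsection{The infinite Gamma-Poisson model}

In the factor model of \cite{rk}, $\Omega$ is the simplex of probability vectors on $V$ words, viewed as a convex body of dimension $d=V-1$, and $H=\text{Dirichlet}(\beta_1,\dots,\beta_V)$. The atoms $\phi_k$ are the topics. Given $G$, the documents $D_1,\dots,D_N\in\mathbb N^V$ are generated independently by
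\[
Z_{kn}\sim\text{Poisson}(g_k),\qquad D_{vn}\mid Z\sim\text{Poisson}\Big(\sum_k\phi_{vk}Z_{kn}\Big).
\]
Only the documents are observed. Let $p_G$ be the probability mass function of one document. Taking the two expectations in turn gives, in multi-index notation, $\sum_ap_G(a)s^a=\exp\Psi_G(s)$, where
\begin{equation}\label{eq:pgf}
\Psi_G(s)=\int\big(e^{\langle\phi,s\rangle-1}-1\big)\,dG=\sum_{a\ne0}\nu_a(s^a-1),\qquad
\nu_a=\frac{\mu_a}{e\,a!},\quad\mu_a=\int\phi^a\,dG .
\end{equation}
So a document is compound Poisson with jump rates $\nu_a$. Formula \eqref{eq:pgf} defines $p_G$ for every finite measure $G$. The empirical mass function $\hat p$ of the corpus satisfies $\E\|\hat p-p_G\|_2^2\le1/N$.

\subsection{Polynomials on a convex body}

Let $\Pol_j$ be the space of polynomials on $\R^d$ of degree at most $j$. For $P\in\Pol_j$ with $j\ge1$, the absolute values of the coefficients sum to at most $C^j\|P\|$, because $\Omega$ contains a cube. Markov's inequality \cite{wilhelmsen} gives $\|\nabla P\|\le Cj^2\|P\|$, and hence $\|\nabla^2P\|\le Cj^4\|P\|$. The Remez inequality \cite{bg} states that $\|P\|\le(4d\vol\Omega/\vol A)^j\sup_A|P|$ for measurable $A\subset\Omega$. With \eqref{eq:H} it gives $H(|P|\le t^j\|P\|)\le Ct^\tau$ for $P\neq0$, and therefore
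\begin{equation}\label{eq:remez}
\int|P|^{-\tau/(2j)}\,dH\le C\|P\|^{-\tau/(2j)}\le C|b|^{-\tau/(2j)}
\end{equation}
for every coefficient $b$ of $P$.

Let $\bar m(n)$ be the least integer $j\ge5$ with $\dim\Pol_j=\binom{j+d}{d}\ge(d+1)n$. Then
\[
\bar m(n)\sim\big((d+1)!\,n\big)^{1/d},\qquad\bar m(n)\le Cn^{1/d}.
\]
The Alexander--Hirschowitz theorem \cite{ah} says that the values and first partial derivatives at $n$ generic points are linearly independent functionals on $\Pol_{\bar m(n)}$. (Its exceptional cases all have degree at most four.)

\section{Interpolation at Random Atoms}

Call a finite set $X\subset\Omega$ \emph{$(j,A)$-interpolating}, where $A\ge1$, if for all numbers $|f_x|\le1$ and vectors $|u_x|\le1$ there is $P\in\Pol_j$ with
\[
P(x)=f_x,\quad\nabla P(x)=u_x\quad(x\in X),\qquad\|P\|\le A .
\]
The property passes to subsets. It provides Lagrange polynomials $\ell_x\in\Pol_j$ of norm at most $A$, equal to $1$ at $x$ and to $0$ on the rest of $X$.

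\subsection{Two constructions}

The first construction gives polynomials that vanish on $X$ and can be bounded below elsewhere.

\begin{lem}\label{lem:vanish}
Let $X\ne\emptyset$ be $(j,A)$-interpolating. There is $Q_X\in\Pol_{2j+2}$ that vanishes on $X$ together with its gradient and satisfies
\[
Q_X\ge\dist(\cdot,X)^2\ \text{ on }\Omega,\qquad\|Q_X\|\le C|X|^2A^2 .
\]
For each $y\in\Omega\setminus X$ there is $L_{X,y}\in\Pol_{j+1}$ that vanishes on $X$, equals $1$ at $y$, and has norm at most $C|X|A/\dist(y,X)$.
\end{lem}
\begin{proof}
Put
\[
Q_X(y)=4\operatorname{diam}(\Omega)^2\Big(1-\sum_{x\in X}\ell_x(y)\Big)^2+4|X|\sum_{x\in X}\ell_x(y)^2|y-x|^2 .
\]
If $\sum_x\ell_x(y)\le1/2$, the first term is at least $\operatorname{diam}(\Omega)^2$. Otherwise $\sum_x\ell_x(y)^2\ge1/(4|X|)$, and the second term is at least $\dist(y,X)^2$. The norm bound is clear. By construction $Q_X=\sum_iw_i^2$, where each $w_i\in\Pol_{j+1}$ vanishes on $X$. Take $L_{X,y}=\sum_iw_i(y)w_i/Q_X(y)$. By Cauchy--Schwarz its norm is at most $(\|Q_X\|/Q_X(y))^{1/2}$.
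\end{proof}

For $X=\emptyset$ we set $Q_X=L_{X,y}=\dist(\cdot,X)=1$. The second construction corrects a polynomial on $X$ without changing it on the zeros of a multiplier $U$.

\begin{lem}\label{lem:correct}
Let $X\ne\emptyset$ be $(j,A)$-interpolating. Let $P_0,U\in\Pol_k$ with $k\ge1$ and $U\ge\lambda>0$ on $X$. For any prescribed values and gradients of size at most $1$ on $X$, there is $P_1\in\Pol_j$ such that $P=P_0+UP_1$ attains them and
\[
1+\|P\|\le Ck^2A\,(\|U\|/\lambda)^2\,(1+\|P_0\|).
\]
\end{lem}
\begin{proof}
At $x\in X$ we need $P_1=(f_x-P_0)/U$ and $\nabla P_1=(u_x-\nabla P_0-P_1\nabla U)/U$. By Markov's inequality both have size at most $Ck^2(1+\|P_0\|)\|U\|/\lambda^2$. Interpolate these data and multiply by $U$.
\end{proof}

\subsection{Stability near the minimal degree}

Interpolation of values and gradients at $K$ points needs degree at least $(1-o(1))\bar m(K)$, by counting dimensions. For random points, any fixed proportion more gives a norm that is only exponential in the degree.

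\begin{thm}\label{thm:interp}
For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. Let $X$ consist of $K$ independent draws from $H$. Then w.h.p.\ as $K\to\infty$, the points of $X$ are at mutual distance at least $K^{-3/(d\tau)}$, and $X$ is
\[
\big((1+\varepsilon)\bar m(K),\ \exp(C_\varepsilon K^{1/d})\big)\text{-interpolating.}
\]
\end{thm}
\begin{proof}
The separation follows from \eqref{eq:H} and a union bound over pairs. For the rest we bound a volume for all subsets at once, use it to split $X$ into well conditioned layers of rapidly decreasing size, and glue the layers together.

\emph{Volumes.} Given $j\ge1$ and $x\in\Omega$, write the functionals $P(x),\partial_1P(x),\dots,\partial_dP(x)$ as row vectors in the monomial basis of $\Pol_j$. Divide them by $C_0^j$, with $C_0$ so large that all such rows have length at most $1$. Let $v_j(S)\le1$ be the volume of the parallelepiped spanned by the $(d+1)|S|$ rows of a set $S$, with $v_j(\emptyset)=1$. We claim that w.h.p.\ every nonempty $B\subset X$ satisfies
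\begin{equation}\label{eq:volume}
v_j(B)\ge\exp\{-C_1nj\log(eK/n)\},\qquad n=|B|,\quad j=\bar m(n).
\end{equation}
By the Alexander--Hirschowitz theorem, some maximal minor $F(x_1,\dots,x_n)$ of the unnormalized rows is a nonzero polynomial. It has integer coefficients, and degree at most $k=(d+1)j$ in each point. Fix a monomial $x_1^{a_1}\cdots x_n^{a_n}$ with nonzero coefficient. Apply \eqref{eq:remez} in the variable $x_n$, taking for $b$ the coefficient of $x_n^{a_n}$, which is a polynomial in $x_1,\dots,x_{n-1}$. Repeat with $x_{n-1},\dots,x_1$. The last coefficient is a nonzero integer, so
\[
\E|F|^{-\tau/(2k)}\le C^n .
\]
Hence $|F|^{-\tau/(2k)}\le C^n(eK/n)^{3n}$ except with probability $(eK/n)^{-3n}$. There are at most $(eK/n)^n$ subsets of size $n$, and $(eK/n)^n\ge eK$ for $1\le n\le K$. So the total probability of an exception is at most $K(eK)^{-2}$. Since $v_j(B)\ge C_0^{-j(d+1)n}|F|$ by the Cauchy--Binet formula, \eqref{eq:volume} follows.

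\emph{Layers.} Fix $\delta\in(0,1/2)$. Given $B$, with $n$ and $j$ as in \eqref{eq:volume}, put $t=\exp\{-C_1j\log(eK/n)/\delta\}$. Start from $S=B$, and delete a point $x$ as long as there is one with $v_j(S)<t\,v_j(S\setminus\{x\})$. Each deletion multiplies the volume by more than $1/t$, and volumes are at most $1$. By \eqref{eq:volume}, fewer than $\delta n$ points are deleted.

For the final set $S$ and each $x\in S$, the ratio $v_j(S)/v_j(S\setminus\{x\})$ is at least $t$. This ratio is the product of the $d+1$ Gram--Schmidt lengths of the rows of $x$, taken in any order after the other rows, and each length is at most $1$. Thus every row is at distance at least $t$ from the span of all the others. The dual basis therefore has vectors of length at most $1/t$. Read as coefficient vectors and divided by $C_0^j$, they are polynomials of norm at most $1/t$ that are dual to the values and derivatives on $S$. So $S$ is $(j,(d+1)n/t)$-interpolating.

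Apply this to $X$, then to the deleted points, and so on. We obtain a partition of $X$ into sets $S_0,\dots,S_L$ with $L\le\log_2K$, where $S_i$ is extracted from a set of size $n_i\le\delta^iK$. Since $z^{1/d}\log(e/z)\le Cz^{1/(2d)}$ on $(0,1]$, the set $S_i$ is $(j_i,A_i)$-interpolating with
\begin{equation}\label{eq:layers}
j_i=\bar m(n_i)\le C\delta^{i/d}K^{1/d},\qquad\log A_i\le C\delta^{-1}\delta^{i/(2d)}K^{1/d}.
\end{equation}

\emph{Gluing.} Start from the zero polynomial. For $i=L,L-1,\dots,0$ apply Lemma~\ref{lem:correct} on $S_i$ with the multiplier $U_i=\prod_{l>i}Q_{S_l}$. This fits the data on $S_i$, and preserves values and gradients on the layers already treated. All degrees are at most
\[
j_0+\sum_{l\ge1}(2j_l+2)\le\bar m(K)+C\delta^{1/d}K^{1/d},
\]
which is at most $(1+\varepsilon)\bar m(K)$ for small $\delta$. By separation, $U_i\ge K^{-CL}$ on $S_i$. Also $\log\|U_i\|\le\sum_{l>i}(2\log A_l+C\log K)$. Multiplying the bounds of Lemma~\ref{lem:correct}, the final polynomial satisfies
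\[
\log(1+\|P\|)\le C\sum_{l=0}^L(l+1)\log A_l+C\log^3K .
\]
By \eqref{eq:layers} this is at most $C_\varepsilon K^{1/d}$.
\end{proof}

\section{The Contraction Rate of the Posterior}

From now on we write
\[
r=N^{-1/2},\qquad\Lambda=\log N,\qquad m=\big(\tfrac12(d+1)!\,\theta\Lambda\big)^{1/d},\qquad M=m^m .
\]
Powers of $\Lambda$ and factors $e^{O(m)}$ are $M^{o(1)}$. When $d\ge2$ we also have $\log M=o(\Lambda)$, and this is where the dimension matters. Moments are compared through
\[
\Delta_j(G,G')=\sup\Big\{\int P\,d(G-G'):\ P\in\Pol_j,\ \|P\|\le1\Big\}.
\]

\subsection{Documents and moments}

The next two lemmas show that a moment of degree $j$ enters the law of a document with a factor of about $1/j!$. The first also shows that $p_G$ determines $G$.

\begin{lem}\label{lem:moments}
Let $G,G'$ be finite measures with $\eta:=2^Ve^{2|G|}\|p_G-p_{G'}\|_2\le1/2$. Then $\Delta_j(G,G')\le C^jj!\,\eta$ for all integers $j\ge1$.
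\end{lem}
\begin{proof}
On the polydisc $|s_v|\le1/2$ we have $|\Psi_G|\le2|G|$ and $|e^{\Psi_{G'}}-e^{\Psi_G}|\le2^V\|p_G-p_{G'}\|_2$. So $|e^{\Psi_{G'}-\Psi_G}-1|\le\eta$. The exponent is continuous and is real at $s=0$, so it is the principal logarithm, and $|\Psi_{G'}-\Psi_G|\le2\eta$. Cauchy's estimate and \eqref{eq:pgf} give $|\mu_a-\mu'_a|\le2e\eta\,2^{|a|}a!$. This includes $a=0$, since $\Psi_G(0)=-(1-1/e)\mu_0$. Now expand $P$ in monomials.
\end{proof}

In particular, for $d\ge2$ and fixed $\lambda>0$,
\begin{equation}\label{eq:momenterror}
|G|\le\log\Lambda,\quad\|p_G-p_{G'}\|_2\le re^m\quad\Longrightarrow\quad\Delta_{\lambda m}(G,G')\le rM^{\lambda+o(1)} .
\end{equation}
For the converse let $h(p,p')=\|\sqrt p-\sqrt{p'}\|_2$. Samples of size $N$ from $p$ and $p'$ are at total variation distance at most $h(p,p')/r$.

\begin{lem}\label{lem:hellinger}
Suppose $G,G'\ge g\delta_\phi$, where $g>0$ and $\phi$ has positive coordinates. For each $\kappa\in(0,1)$ there is $C_*=C_*(g,\phi,\kappa)$ such that
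\[
h(p_G,p_{G'})\le\sum_{j\ge1}C_*^j\,j^{-(1-\kappa)j}\,\Delta_j(G,G').
\]
\end{lem}
\begin{proof}
Let $p_t$ be the law of a document under $(1-t)G+tG'$, and put $\|f\|_t^2=\sum_xf(x)^2/p_t(x)$. By \eqref{eq:pgf}, $\partial_tp_t=\sum_{a\ne0}(\nu'_a-\nu_a)(p_t(\cdot-a)-p_t)$. Since $\|p_t(\cdot-a)-p_t\|_t^2=\|p_t(\cdot-a)\|_t^2-1$,
\[
h(p_0,p_1)\le\frac12\int_0^1\|\partial_tp_t\|_t\,dt\le\sum_{a\ne0}|\nu'_a-\nu_a|\,\sup_t\|p_t(\cdot-a)\|_t .
\]
Let $j=|a|$ and $i=\lceil\kappa j\rceil$. The part $g\delta_\phi$ of the measure contributes a count $Z\sim\text{Poisson}(g)$. Let $p_t^+$ be the law of the document when $Z$ is replaced by $Z+i$. The $i$ extra copies of $\phi$ produce exactly the word counts $a$ with probability $e^{-i}(i\phi)^a/a!\ge(\kappa\min_v\phi_v/e)^j$. Hence $p_t(\cdot-a)\le C_*^jp_t^+$. By the data processing inequality for the $\chi^2$ divergence,
\[
\|p_t^+\|_t^2\le\E\Big[\frac{Z(Z-1)\cdots(Z-i+1)}{g^i}\Big]^2=\sum_{l=0}^i\binom il^2\frac{l!}{g^l}\le i!\,(1+1/g)^i .
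\]
After enlarging $C_*$ we get $\|p_t(\cdot-a)\|_t\le C_*^jj^{\kappa j}$. Finally $\sum_{|a|=j}|\nu'_a-\nu_a|\le V^j\Delta_j/j!$.
\end{proof}

Lemma~\ref{lem:hellinger} shows that the worst case over all $G$ is logarithmic. Put $j_0=\lceil\Lambda/\log\Lambda\rceil$, and give $j_0+2$ equally spaced points on a segment the signed weights $(-1)^i\binom{j_0+1}{i}2^{-j_0}$. The positive and negative parts agree on $\Pol_{j_0}$ and are at distance at least $1/(Cj_0)$. After adding a common atom, the lemma with $\kappa=1/4$ gives $h\le N^{-3/4+o(1)}$, so $N$ documents cannot tell them apart.

\subsection{Truncation analysis}

In this subsection $d\ge2$, and the likelihood plays no role. We truncate at weight $r$ and show that the moments determine what remains. Fix $\varepsilon\in(0,1/4]$ and put $\rho=\Lambda^{-4/(d\tau)}$. Call a discrete measure \emph{regular} if:
\begin{enumerate}
\item its mass is at most $\log\Lambda$, and its atoms of weight at most $r$ have total weight at most $r\Lambda$;
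\item the set $X$ of locations with weight above $r$ has between $1$ and $\theta\Lambda$ points, is $\rho$-separated, and is $((1+\varepsilon)m,e^{C_\varepsilon m})$-interpolating;
\item the set $Y$ of locations with weight in $(r,rM^{14}]$ is $(\varepsilon m,e^{C_\varepsilon m})$-interpolating.
\end{enumerate}
For the gamma process, $|X|\sim\theta\Lambda/2$ and $|Y|\sim14\,\theta\log M=o(\Lambda)$ in probability. So $\bar m(|X|)\sim m$ and $\bar m(|Y|)=o(m)$. Applying Theorem~\ref{thm:interp} conditionally on the weights, the gamma process is regular w.h.p.\ for a suitable $C_\varepsilon$. Below, the $o(1)$ terms are deterministic and may depend on $\varepsilon$.

We first use more moments than necessary to locate the atoms roughly. For a regular $G$, let $\Omega_k$ be the Voronoi cell of $\phi_k\in X$.

\begin{lem}\label{lem:coarse}
Let $G$ be regular and let $G'$ be any finite measure with $\Delta_{3m}(G,G')\le rM^4$. For large $N$,
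\begin{equation}\label{eq:coarse}
\sum_{\phi_k\in X}\bigg(|G'(\Omega_k)-g_k|+\Big|\int_{\Omega_k}(\phi-\phi_k)\,dG'\Big|+\int_{\Omega_k}|\phi-\phi_k|^2\,dG'\bigg)\le rM^5 .
\end{equation}
\end{lem}
\begin{proof}
The polynomial $Q_X$ has degree at most $3m$ and norm at most $M^{o(1)}$. The third terms in \eqref{eq:coarse} therefore sum to at most
\[
\int Q_X\,dG'\le\|Q_X\|\,(r\Lambda+rM^4)\le rM^{4+o(1)} .
\]
Next choose signs $f_k$ and unit vectors $u_k$ for which the first two terms equal $f_k(G'(\Omega_k)-g_k)$ and $\int_{\Omega_k}\langle u_k,\phi-\phi_k\rangle\,dG'$. Let $P\in\Pol_{(1+\varepsilon)m}$ interpolate these data, with $\|P\|\le M^{o(1)}$. By the bound on $\nabla^2P$,
\[
|P(\phi)-f_k-\langle u_k,\phi-\phi_k\rangle|\le M^{o(1)}|\phi-\phi_k|^2 .
\]
So the first two terms sum to at most $|\int P\,d(G'-G)|+\|P\|r\Lambda+rM^{4+o(1)}\le rM^{4+o(1)}$.
\end{proof}

When both measures are regular, this rough bound makes the problem linear for all but $o(\Lambda)$ atoms. Those few can be handled at a small cost in degree.

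\begin{lem}\label{lem:sharp}
Let $G$ and $G'$ be regular, with $\Delta_{3m}(G,G')\le rM^4$. Then
\[
W(G,G')\le M^{o(1)}\big(r+\Delta_{(1+6\varepsilon)m}(G,G')\big).
\]
\end{lem}
\begin{proof}
Let $X',Y'$ be the sets attached to $G'$. The ball of radius $\rho/3$ about $\phi_k\in X$ lies in $\Omega_k$ and contains at most one point of $X'$. Call that atom $(g'_k,\phi'_k)$ the partner of $(g_k,\phi_k)$. If there is none, put $g'_k=0$ and $\phi'_k=\phi_k$. By \eqref{eq:coarse}, the mass of $G'$ outside the partners is at most $9\rho^{-2}rM^5+r\Lambda$. Using \eqref{eq:coarse} again, for large $N$ this mass is at most $rM^6$ and
\begin{equation}\label{eq:match}
|g'_k-g_k|+g'_k|\phi'_k-\phi_k|\le rM^6\qquad(\phi_k\in X).
\end{equation}
Let $X_0\subset X$ consist of the points with $g_k>rM^{13}$. For these $g'_k\ge rM^{12}$, so
\begin{equation}\label{eq:second}
g'_k|\phi'_k-\phi_k|^2\le r\qquad(\phi_k\in X_0).
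\end{equation}
Let $B=X\setminus X_0$, and let $B'$ be $X'$ without the partners of $X_0$. The bounds above give $B\subset Y$ and $B'\subset Y'$. Both sets are at distance at least $\rho/3$ from $X_0$.

Let $\|f\|\le1$ and $\operatorname{Lip}(f)\le1$. Choose $P_B\in\Pol_{\varepsilon m}$ equal to $f$ on $B$, with norm at most $M^{o(1)}$. By Markov's inequality, $|f-P_B|\le M^{o(1)}\dist(\cdot,B)$. With $\ell'_y$ the Lagrange polynomials of $B'$, put
\[
P_0=P_B+\sum_{y\in B'\setminus B}\big(f(y)-P_B(y)\big)\,\ell'_y\,L_{B,y}.
\]
This polynomial has degree at most $2\varepsilon m+1$ and equals $f$ on $B\cup B'$. Its norm is at most $M^{o(1)}$, because the factor $\dist(y,B)$ cancels against the bound in Lemma~\ref{lem:vanish}.

For $\phi_k\in X_0$ choose $|u_k|\le1$ with $\langle u_k,\phi'_k-\phi_k\rangle=f(\phi'_k)-f(\phi_k)$. Apply Lemma~\ref{lem:correct} on $X_0$, with the data $f(\phi_k),u_k$ and the multiplier $U=Q_BQ_{B'}$, which is at least $(\rho/3)^4$ there. (If $X_0$ is empty, keep $P_0$.) We obtain a polynomial $P$ of degree at most $(1+5\varepsilon)m+4$ and norm at most $M^{o(1)}$. It equals $f$ on $X\cup B'$, and by Taylor's theorem
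\[
|P(\phi'_k)-f(\phi'_k)|\le M^{o(1)}|\phi'_k-\phi_k|^2\qquad(\phi_k\in X_0).
\]
By \eqref{eq:second} and the first regularity condition, $|\int(f-P)\,d(G-G')|\le rM^{o(1)}$. Finally $|\int P\,d(G-G')|\le M^{o(1)}\Delta_{(1+6\varepsilon)m}(G,G')$.
\end{proof}

\subsection{The rate and proof of optimality}

We can now prove \eqref{eq:rate}.

\begin{thm}\label{thm:rate}
Let $V\ge3$. Let $G$ be the gamma process, and let $G'$ be a posterior draw given $N$ documents generated from $G$. For every $\varepsilon>0$, w.h.p.
\[
N^{-1/2}m^{(1-\varepsilon)m}\le W(G,G')\le N^{-1/2}m^{(1+\varepsilon)m},\qquad m=\big(\tfrac12V!\,\theta\log N\big)^{1/(V-1)} .
\]
The lower bound also holds with $G'$ replaced by any estimator $\hat G$, randomized or not.
\end{thm}
\begin{proof}
\emph{Upper bound.} The pair formed by $G'$ and the corpus has the same law as the pair formed by $G$ and the corpus. So w.h.p.\ both measures are regular, and both $p_G$ and $p_{G'}$ are within $r\Lambda$ of $\hat p$. By \eqref{eq:momenterror} and Lemma~\ref{lem:sharp}, $W(G,G')\le rM^{1+6\varepsilon+o(1)}$, and $\varepsilon$ is arbitrary.

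\emph{Lower bound.} A posterior draw is a randomized estimator, so it is enough to treat $\hat G$. Let $\varepsilon<1$. We give the estimator extra information which confines $G$ to a line segment, and show that the documents cannot locate it there.

Represent an atom by $y=g\phi\in\R_+^V$. These vectors form a Poisson process with intensity proportional to $|y|_1^{-\sum_v\beta_v}e^{-c|y|_1}\prod_vy_v^{\beta_v-1}$. The logarithm of the intensity has gradient at most $C(1+1/\min_vy_v)$. Tile $\R_+^V$ by cubes of side
\[
\sigma=rM^{1-\varepsilon/2}.
\]
Call a cube active if all its points satisfy $\min_vy_v\ge rM^3$ and $|y|_1\le1/\Lambda$. Reveal all atoms outside the active cubes, and the number of atoms in each active cube. Let $n$ be the total of these numbers.

W.h.p.\ all topics of weight above $r$ have coordinates at least $\Lambda^{-C}$, so every atom with weight in $(rM^4,1/(2\Lambda))$ is in an active cube. Within such a cube the location $y/|y|_1$ varies by at most $CM^{-2}=o(\rho)$. Therefore the revealed information satisfies the following w.h.p., and we assume that it does:
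\begin{itemize}
\item $(\theta/2-o(1))\Lambda\le n\le\theta\Lambda$;
\item the locations given by the centers of the cubes of the $n$ atoms are $\rho/2$-separated;
\item the largest atom of $G$ has weight above $1/\Lambda$, and so has been revealed.
\end{itemize}
The unknown vector $\mathbf y=(y_1,\dots,y_n)$ lies in a cube of side $\sigma$ in $\R^{Vn}$. Its conditional density varies there by a factor at most $\exp(Cn\sigma/(rM^3))\le2$. Write $G_{\mathbf y}$ for the corresponding measure.

For $P\in\Pol_j$ with $\|P\|\le1$, the function $y\mapsto|y|_1P(y/|y|_1)$ has gradient at most $Cj^2$ and Hessian at most $Cj^4/(rM^3)$ on active cubes. Let $j_0=\lfloor(1-\varepsilon/4)m\rfloor$. Then
\[
\dim\Pol_{j_0}\sim(1-\varepsilon/4)^d\,V\theta\Lambda/2,
\]
which is less than $Vn$ for large $N$. Hence some unit vector $\mathbf u\in\R^{Vn}$ is orthogonal, at the center of the cube, to the gradient of $\mathbf y\mapsto\int P\,dG_{\mathbf y}$ for every $P\in\Pol_{j_0}$. Reveal also the chord $I$ of the cube through $\mathbf y$ in direction $\mathbf u$. The conditional density of $\mathbf y$ on $I$ is at most twice the uniform one. Except with probability $Cn/\Lambda^2$, the point $\mathbf y$ is at distance at least $\sigma/\Lambda^2$ from the boundary of the cube, so w.h.p.\ $I$ has length at least $\sigma/\Lambda^2$.

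For $\mathbf y,\mathbf y'\in I$, Taylor's theorem gives
\begin{equation}\label{eq:chord}
\Delta_j(G_{\mathbf y},G_{\mathbf y'})\le
\begin{cases}Cj^4n\sigma^2/(rM^3)\le Cj^4nr/M,&j\le j_0,\\ Cj^2n\sigma,&j>j_0.\end{cases}
\end{equation}
Apply Lemma~\ref{lem:hellinger} with $\kappa=\varepsilon/8$ and the largest atom of $G$, which does not depend on $N$. Uniformly on $I$,
\[
h(p_{G_{\mathbf y}},p_{G_{\mathbf y'}})\le o(r)+\sigma M^{-(1-\varepsilon/8)(1-\varepsilon/4)+o(1)}\le o(r)+rM^{-\varepsilon/8+o(1)}=o(r).
\]
So, at a cost $o(1)$ in probability, we may generate the corpus from the midpoint of $I$. Then $\hat G$ is conditionally independent of the position of $\mathbf y$ on $I$.

Let $\chi_k$ be a $(8/\rho)$-Lipschitz function with values in $[0,1]$, equal to $1$ within $\rho/8$ of the $k$th center location and to $0$ beyond $\rho/4$. Then $\int\phi_v\chi_k\,d(G_{\mathbf y}-G_{\mathbf y'})=y_{kv}-y'_{kv}$, so $|\mathbf y-\mathbf y'|_\infty\le C\rho^{-1}W(G_{\mathbf y},G_{\mathbf y'})$. The set of $\mathbf y\in I$ with $W(G_{\mathbf y},\hat G)\le rM^{1-\varepsilon}$ therefore has diameter at most $rM^{1-\varepsilon+o(1)}$. Its conditional probability is at most $M^{-\varepsilon/2+o(1)}$, which tends to zero.
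\end{proof}

On a one-dimensional simplex, each additional degree supplies only one additional moment, and the conclusion changes.

\begin{thm}\label{thm:two}
Let $V=2$. For every estimator, w.h.p.
\[
W(G,\hat G)\ge\exp\Big\{-\frac{3\log N}{\theta\log\log N}\Big\}=N^{-o(1)} .
\]
\end{thm}
\begin{proof}
We repeat the last argument, moving only the weights. Put $j_0=\lceil\Lambda/\log\Lambda\rceil$, $\eta=e^{-2j_0/\theta}$ and $\sigma=\eta/\Lambda^2$. Tile $\R_+$ by intervals of length $\sigma$, and call those inside $[\eta,1/\Lambda]$ active. Reveal everything except the positions of the weights within the active intervals. W.h.p.\ there are $n\sim2j_0$ such weights, their locations are $\rho$-separated, and the largest atom is not among them. Their joint density varies by a factor at most $\exp(Cn\sigma/\eta)\le2$.

Moments are linear in the weights and $n>\dim\Pol_{j_0}=j_0+1$. So there is a direction along which $\Delta_j=0$ for $j\le j_0$, while $\Delta_j\le n\sigma\le1$ for all $j$. Lemma~\ref{lem:hellinger} with $\kappa=1/4$ gives $h\le N^{-3/4+o(1)}=o(r)$ along the chord. The chord has length at least $\sigma/\Lambda^2$ w.h.p. Testing against the functions $\chi_k$ as before, the error is w.h.p.\ at least $\eta\Lambda^{-C}$, which exceeds the stated bound.
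\end{proof}

\subsection{Counting the recoverable topics}

A topic of weight $g$ contributes no word to a given document with probability $e^{-(1-1/e)g}$. The number of topics that contribute to the corpus is thus Poisson with mean $\theta\log(1+(1-1/e)N/c)\sim\theta\log N$. The number with weight above $N^{-1/2\pm\delta}$ is asymptotic to $(\frac12\mp\delta)\theta\log N$. The next theorem therefore says that one half of the topics in the corpus can be recovered.

\begin{thm}\label{thm:half}
Let $V\ge3$ and $0<\delta<1/2$.
\begin{enumerate}
\item W.h.p., for every atom of $G$ with $g_k\ge N^{-1/2+\delta}$, a posterior draw $G'$ has an atom $(g'_k,\phi'_k)$ with
\[
|g'_k/g_k-1|+|\phi'_k-\phi_k|\le N^{-\delta+o(1)} .
\]
The same holds with $G$ and $G'$ exchanged.
\item The joint law of $G$ and the corpus is within $o(1)$ in total variation of a law under which the topics of weight at most $N^{-1/2-\delta}$ are i.i.d.\ from $H$, independently of the corpus, the weights and the other topics.
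\end{enumerate}
\end{thm}
\begin{proof}
The proof of Theorem~\ref{thm:rate} shows that \eqref{eq:match} holds w.h.p. Dividing it by $g_k$ gives the first claim, and the pair $(G,G')$ is exchangeable.

For the second claim, form $\tilde G$ by redrawing the locations of the atoms of weight at most $N^{-1/2-\delta}$. W.h.p.\ these atoms have total weight at most $rN^{-\delta/2}$ and do not include the largest one. Then $\Delta_j(G,\tilde G)\le2rN^{-\delta/2}$ for all $j$, and Lemma~\ref{lem:hellinger} gives $h(p_G,p_{\tilde G})=o(r)$. The law of $G$ together with a corpus generated from $\tilde G$ has the required properties.
\end{proof}

\section{Variational Inference}

Lemma~\ref{lem:coarse} requires no regularity of $G'$. It therefore applies to approximate posteriors, whose draws need not resemble draws from the prior.

\subsection{The variational distribution}

Let $\Pi_R$ be the law of the variables in the first $R$ rounds of \eqref{eq:stick}. Let $\mathcal Q$ be any family of distributions on these variables that contains the following fully factorized ones: the $J_i$ are fixed, each $E_{ij}$ and $T_{ij}$ has a gamma distribution, and each $\phi_{ij}$ has a Dirichlet distribution. These are the gamma and Dirichlet factors of \cite{rk}. The evidence lower bound is
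\[
\mathcal L(q)=\E_{G'\sim q}\sum_{n=1}^N\log p_{G'}(D_n)-\KL(q\,\|\,\Pi_R).
\]
Here the document-level counts $Z_{kn}$ are summed out. The algorithm of \cite{rk} also factorizes over those counts and uses local updates. Our result concerns near-maximizers of $\mathcal L$, and does not cover these further approximations.

\subsection{Recovery of the topics}

\begin{thm}\label{thm:vi}
Let $V\ge3$, and let $R$ lie between $\log N/\log(1+1/\alpha)$ and a fixed power of $\log N$. Suppose the documents come from the untruncated process $G$, and $\mathcal L(\hat q)\ge\sup_{q\in\mathcal Q}\mathcal L(q)-1$. Then a draw $G'$ from $\hat q$ satisfies \eqref{eq:coarse} w.h.p.
\end{thm}
\begin{proof}
Condition on the variables in \eqref{eq:stick} that generate $G$. W.h.p.\ $G$ is regular, the first $R$ rounds contain between $1$ and $\Lambda^C$ atoms, their variables $E_{ij}$, $T_{ij}$ and the coordinates of their topics lie in $[\Lambda^{-C},\Lambda^C]$, and the later rounds have total weight at most $\Lambda/N$.

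We first exhibit a good member $q^*$ of $\mathcal Q$. Fix the $J_i$ at their true values. Give each $E_{ij}$ and $T_{ij}$ the gamma distribution with shape $N^2$ and the true value as mean. Give each topic the distribution $\text{Dirichlet}(N^2\phi_{ij})$. By Stirling's formula each factor has entropy at least $-C\Lambda$, and its expected negative log prior density is at most $\Lambda^C$. The true values of the $J_i$ have prior probability at least $\exp(-\Lambda^C)$. Hence $\KL(q^*\|\Pi_R)\le\Lambda^C$.

Under $q^*$ every variable has standard deviation at most $\Lambda^C/N$, so
\[
\E_{q^*}(\mu_a-\mu'_a)^2\le|a|^2\Lambda^C/N^2\qquad(a\ne0).
\]
Each of $\mu_a$ and $\mu'_a$ lies between the contribution of the first atom and the total mass of its measure. This gives $\E_{q^*}(\log\mu_a-\log\mu'_a)^2\le|a|^2\Lambda^C$. By \eqref{eq:pgf}, a document is a function of independent $\text{Poisson}(\nu_a)$ variables. Data processing and Cauchy--Schwarz now yield
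\[
\E_{q^*}\KL(p_G\|p_{G'})\le\E_{q^*}\sum_{a\ne0}(\nu_a-\nu'_a)\log\frac{\nu_a}{\nu'_a}\le\frac{\Lambda^C}N\sum_a\frac{|a|^2}{a!}.
\]
Let $\mathrm{LR}(G')=\prod_np_{G'}(D_n)/p_G(D_n)$. The random variable $U=-\E_{q^*}\log\mathrm{LR}$ has mean at most $\Lambda^C$. Its negative part has mean at most $1$, since $\E e^{-U}\le1$ by Jensen's inequality. After increasing $C$, Markov's inequality and the choice of $\hat q$ give, w.h.p.,
\begin{equation}\label{eq:elbo}
\KL(\hat q\,\|\,\Pi_R)-\E_{\hat q}\log\mathrm{LR}\le\KL(q^*\|\Pi_R)+U+1\le\Lambda^C .
\end{equation}

Let $\mathcal A=\{G':\|\hat p-p_{G'}\|_2>re^m/2\}$. Changing one document changes this norm by at most $\sqrt2/N$. If the corpus is generated from $G'$, the bounded differences inequality shows that $G'\in\mathcal A$ with probability at most $\exp\{-(e^m/2-1)^2\}\le\exp(-e^m)$. By Fubini's theorem,
\[
S=\int\mathrm{LR}\cdot\exp(e^m\mathbf 1_{\mathcal A})\,d\Pi_R
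\]
has mean at most $2$, so $\log S\le\Lambda$ w.h.p. The Donsker--Varadhan inequality and \eqref{eq:elbo} give
\[
e^m\hat q(\mathcal A)\le\KL(\hat q\,\|\,\Pi_R)-\E_{\hat q}\log\mathrm{LR}+\log S\le\Lambda^C+\Lambda=o(e^m).
\]
Thus w.h.p.\ $G'\notin\mathcal A$ and $\|p_G-p_{G'}\|_2\le re^m$. Apply \eqref{eq:momenterror} and Lemma~\ref{lem:coarse}.
\end{proof}

In particular, for each topic of weight at least $N^{-1/2+\delta}$, the atoms of $G'$ in its cell have total weight $g_k(1+O(N^{-\delta+o(1)}))$. Their weighted mean is within $N^{-\delta+o(1)}$ of $\phi_k$, and their mean squared distance from $\phi_k$ is at most $N^{-\delta+o(1)}$. By Taylor's theorem, the integral of any fixed twice continuously differentiable function is recovered to within $N^{-1/2+o(1)}$. The theorem allows a variational draw to split a topic into several nearby copies, so we do not claim the rate \eqref{eq:rate} for it.

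\section{Dirichlet Process Mixtures}

The likelihood entered Theorem~\ref{thm:rate} only through the accuracy with which it reveals moments. For the Gaussian kernel, the factor $j!$ becomes $\sqrt{j!}$.

\begin{thm}\label{thm:dp}
Let $H$ be uniform on a convex body $\Omega\subset\R^d$ with $d\ge2$. Let $F\sim\mathrm{DP}(\theta,H)$, and let $F'$ be a posterior draw given $N$ observations from $F*\mathcal N(0,I_d)$. Then, in probability,
\[
W_1(F,F')=N^{-1/2}m^{(1/2+o(1))m},\qquad m=\big(\tfrac12(d+1)!\,\theta\log N\big)^{1/d},
\]
and the lower bound holds for every estimator.
\end{thm}
\begin{proof}
Write $F=G/|G|$ for a gamma process $G$. The normalizer does not depend on $N$ or on the locations, so $F$ is regular w.h.p.

We use two standard properties of the Hermite polynomials $\mathrm{He}_a$, as in \cite{wuyang,doss}. First, $\mathrm{He}_a$ evaluated at an observation has mean $\int\phi^a\,dF$ and second moment at most $C^{|a|}a!$. By Chebyshev's inequality and a union bound, w.h.p.\ every sample mean is within $r\Lambda C^{|a|}\sqrt{a!}$ of its expectation. The same holds for $F'$, which has the same joint law with the data. So $\Delta_{\lambda m}(F,F')\le rM^{\lambda/2+o(1)}$, and Lemma~\ref{lem:sharp} gives the upper bound.

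Second, let $F_1,F_2$ be probability measures on $\Omega$, and take the mean of $F_2$ as origin. The density of $F_i*\mathcal N(0,I_d)$ relative to $\mathcal N(0,I_d)$ is $\sum_a(\int\phi^a\,dF_i)\,\mathrm{He}_a/a!$. For $i=2$ it is at least $e^{-\operatorname{diam}(\Omega)^2/2}$, by Jensen's inequality. Bounding $h^2$ by the $\chi^2$ divergence and using orthogonality, the two mixtures satisfy
\begin{equation}\label{eq:gauss}
h\le\sum_{j\ge1}C^j\Delta_j(F_1,F_2)/\sqrt{j!}.
\end{equation}

Now repeat the lower bound of Theorem~\ref{thm:rate} in the coordinates $y=(g,g\phi)\in\R^{d+1}$. The intensity is proportional to $g^{-d-1}e^{-cg}$ on the cone over $\Omega$. Use cubes of side $\sigma=rM^{(1-\varepsilon/2)/2}$, and call a cube active if it lies in this cone and has $rM^3\le g\le1/\Lambda$ throughout. W.h.p.\ the atoms of weight above $r$ are at distance at least $\Lambda^{-C}$ from the boundary of $\Omega$, so the count of active atoms and the bounds \eqref{eq:chord} are unchanged. The mass $|G|$ is linear in $\mathbf y$ and $\mathbf u$ is orthogonal to its gradient, so the normalizer is constant on the chord. By \eqref{eq:gauss}, along the chord
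\[
h\le o(r)+\sigma M^{-(1-\varepsilon/4)/2+o(1)}=o(r).
\]
Testing against $\chi_k$ and $\phi_v\chi_k$ shows, as before, that every estimator has error at least $rM^{(1-\varepsilon)/2}$ w.h.p.
\end{proof}

\section{Conclusion}

We have determined the rate at which the infinite Gamma-Poisson model learns a latent measure drawn from its own prior. With at least three words the rate is nearly parametric, although the worst case is logarithmic. Half of the topics present in the corpus are recovered, both by the posterior and by a variational posterior on the stick-breaking variables. Our asymptotics keep the vocabulary fixed, and the constants depend on it. Bounds that are uniform in a growing vocabulary, a matching upper bound for $V=2$, and the effect of factorizing over the document-level counts remain open.

\end{document}
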